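# How Small Can the Penalty Be After Screening? The Tuning Window of MSP

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multi-step Screening Procedure (MSP) fits a Lasso and then repeatedly refits an adaptive Lasso, with a fixed penalty $\lambda$, to the surviving variables. We ask which penalties $\lambda=n^\gamma$, $\gamma>0$, make it sign consistent uniformly over designs satisfying a restricted eigenvalue condition with a small fixed constant. We take $\log p$ and the sparsity bound $q$ to be powers of $n$, the signals to exceed $(q\log p/n)^{1/2}$ by a power of $n$, and the first Lasso solution to be unique.

For Gaussian errors and $q\ge(\log p)^{5/2}$, the smallest valid penalty is $\min\{\log p,(q\log p)^{1/7}\}$, up to a factor $n^{o(1)}$. For Rademacher errors it is $\log p$. We also find the largest valid penalty, except at one critical signal strength. These results give the exact signal exponent for the original tuning of MSP under Gaussian errors, and they refute its claimed extension to sub-Gaussian errors. For Gaussian errors and $q<(\log p)^{5/2}$, our bounds on the smallest penalty do not match.

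## 1 Introduction

The Lasso (Tibshirani, 1996) is often used to reduce $p$ predictors to at most $n$, after which a finer method such as the adaptive Lasso (Zou, 2006) chooses among the survivors. If the second stage uses fresh data, its tuning need not involve $p$ (Wasserman and Roeder, 2009). If it uses the same data, some survivors may have been chosen for their correlation with the noise. The usual selection theory therefore pays for all $p$ predictors again at every stage.

Yang, Zhu and George (2018), hereafter YZG, proposed MSP, which iterates the adaptive Lasso on nested active sets. Their later-stage penalty $\lambda=4\sigma(n\log n)^{1/2}$ does not involve $p$. They state sign consistency under a restricted eigenvalue condition and remark that Gaussian errors can be replaced by sub-Gaussian ones. They also observe numerically that the fitted model is stable over a range of small penalties.

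We study how far this range extends in the worst case, under their conditions and their polynomial scaling. Up to factors $n^{o(1)}$, the findings are as follows.

1. With Gaussian errors and $q\ge(\log p)^{5/2}$, the range begins at $\min\{\log p,(q\log p)^{1/7}\}$. Below this value, an irrelevant variable selected by chance can stay in the model forever.
2. With Rademacher errors, the range begins at $\log p$. Thus bounded symmetric errors can require a polynomially larger penalty than Gaussian errors of the same variance.
3. Let $a$ be the minimum signal. The range ends at $na^2/q$ if $a$ is polynomially smaller than $q(\log p/n)^{1/2}$, and at $na^2/\sqrt q$ if $a$ is polynomially larger.
4. For the tuning of YZG and Gaussian errors, their condition on the signal can be weakened, and we find the best exponent. For Rademacher errors their theorem fails once $\log p$ is polynomially larger than $\sqrt n$.

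Section 2 describes the procedure and earlier work, and Section 3 states the results. All proofs are in the Supplementary Material that follows.

## 2 Method

Consider the model $y=X\beta+\epsilon$, where $X$ is a fixed $n\times p$ matrix with centered columns and $\|X_j\|^2=n$. Here $\|\cdot\|$ is the Euclidean norm. The errors are always independent and *sub-Gaussian*, meaning that $Ee^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all $t$. They are *Gaussian* if $\epsilon_i\sim N(0,\sigma^2)$, and *Rademacher* if $\epsilon_i=\pm\sigma$ with equal probabilities. MSP has two parts.

- With $\lambda_0=4\sigma(n\log p)^{1/2}$, compute
$$\hat\beta^{[1]}=\arg\min_b\ \tfrac12\|y-Xb\|^2+\lambda_0\|b\|_1 .$$
- For $k\ge2$, with $\mathcal A^{[k-1]}$ the support of $\hat\beta^{[k-1]}$, compute
$$\hat\beta^{[k]}=\mathop{\arg\min}_{\operatorname{supp}b\subseteq\mathcal A^{[k-1]}}\ \tfrac12\|y-Xb\|^2+\lambda\sum_{j\in\mathcal A^{[k-1]}}\frac{|b_j|}{|\hat\beta_j^{[k-1]}|}.$$

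The first solution is unique if, for example, the columns are in general position (Tibshirani, 2013). Whenever it is unique, its active columns are linearly independent, so all later solutions are unique too. We say that MSP *succeeds* if the iterates converge to a vector $\hat\beta$ with $\operatorname{sign}\hat\beta=\operatorname{sign}\beta$.

### 2.1 Relationship to other results

The reweighting in MSP goes back to Bühlmann and Meier (2008) and Candès, Wakin and Boyd (2008). For the two-step adaptive Lasso, Zhou, van de Geer and Bühlmann (2009, Corollary 4.4) prove support recovery under a restricted eigenvalue condition. In our normalization they use $\lambda\asymp\sqrt q\log p$ and signals of order at least $q(\log p/n)^{1/2}$. See also van de Geer, Bühlmann and Zhou (2011).

In an orthogonal design, MSP thresholds least squares coefficients at order $(\lambda/n)^{1/2}$. Hence $\lambda\asymp\log p$ corresponds to the universal level $(\log p/n)^{1/2}$. This is the level used in the selection theory of multi-stage and concave methods (Huang and Zhang, 2012; Zhang, 2013; Feng and Zhang, 2019). Those methods can readmit variables, and they succeed with weaker signals than we assume. Theorem 1(a) is the counterpart of their results for MSP, and its proof adapts the contraction argument of the first two papers.

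Our main results concern penalties polynomially below that level. The Gaussian analysis starts from the truncated normal description of Lasso selection, an idea due to Lee et al. (2016) and developed for single variables by Liu, Markovic and Tibshirani (2018). We are not aware of earlier matching bounds on the later-stage penalty in this regime.

## 3 Theoretical results

Fix $\sigma,K_1,K_2>0$ and exponents
$$c_1>0,\qquad c_2>0,\qquad c_1+c_2<c_3\le1 .$$
Put $p=\lfloor\exp(n^{c_1})\rfloor$, $q=\lfloor n^{c_2}\rfloor$ and $a=K_1n^{(c_3-1)/2}$. Let $S$ be the support of $\beta$. Let $\mathcal C_n$ be the class of pairs $(X,\beta)$ with $1\le|S|\le q$ that satisfy the two conditions of YZG.

**(C.1)** $\min_{j\in S}|\beta_j|\ge a$.

**(C.2)** $\|Xv\|^2/n\ge K_2\|v\|^2$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$.

Let $\lambda=n^{\gamma+o(1)}$ be deterministic, with $\gamma>0$. For a given error law, define
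$$R_n=\sup_{(X,\beta)\in\mathcal C_n}P(\hat\beta^{[1]}\text{ is unique and MSP does not succeed}).$$
A statement holds *with high probability* if the probability that $\hat\beta^{[1]}$ is unique and the statement fails tends to zero uniformly over $\mathcal C_n$. Write $P_S$ for the projection onto the span of $X_S$, and $\beta^o$ for least squares on $S$. The critical exponents are
$$\gamma_-=\min\Big\{c_1,\frac{c_1+c_2}{7}\Big\},\qquad
\gamma_+=\begin{cases}c_3-c_2,&c_3\le c_1+2c_2,\\ c_3-c_2/2,&c_3>c_1+2c_2.\end{cases}$$

The first result says that the second step removes every irrelevant variable whose correlation with the noise comes near the threshold of MSP.

**Proposition 1.** *Suppose the errors are Gaussian and $\max\{c_1/2,(c_1+c_2)/7\}<\gamma\le c_1$. There is $c>0$ such that, with high probability,*
$$|X_j^T(I-P_S)\epsilon|/n\le n^{-c}(\lambda/n)^{1/2}\qquad\text{for all }j\in\mathcal A^{[2]}\setminus S,$$
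*and moreover $\|\hat\beta^{[2]}_{S^c}\|\le(|S|\lambda/n)^{1/2}$ and $\|\hat\beta^{[2]}_S-\beta_S\|\le a/2$.*

**Theorem 1.** *Suppose $\gamma<\gamma_+$ and either*

*(a) $\gamma>c_1$; or*

*(b) the errors are Gaussian and $\gamma>\max\{c_1/2,\gamma_-\}$.*

*Then $R_n\to0$. With high probability the active set equals $S$ after a number of steps bounded independently of $n$, and*
$$\|\hat\beta-\beta^o\|\le C|S|^{1/2}\lambda/(na),$$
*where $C$ depends only on $K_2$.*

**Theorem 2.** *There is an absolute constant $K_*>0$ such that the following hold when $K_2\le K_*$.*

*(a) If the errors are Gaussian and $\gamma<\min\{\gamma_-,c_2/5\}$, then $\liminf R_n>0$.*

*(b) If the errors are Rademacher and $\gamma<c_1$, then $R_n\to1$. There are instances with $|S|=16$ on which, with probability tending to one, every iterate has an irrelevant coefficient of magnitude at least $\frac12\sigma(\log p/n)^{1/2}$.*

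*(c) For any sub-Gaussian errors, $R_n\to1$ if $\gamma>c_3-c_2/2$. The same holds if $\gamma>c_3-c_2$ and $c_3<c_1+2c_2$.*

**Remark 1.** Suppose $K_2\le K_*$ and $c_3\ne c_1+2c_2$. Apart from its endpoints, the window of valid exponents for Rademacher errors is exactly $(c_1,\gamma_+)$. If $c_2\ge5c_1/2$, then $c_1/2\le\gamma_-\le c_2/5$, so the Gaussian window is exactly $(\gamma_-,\gamma_+)$. For example, at $(c_1,c_2,c_3)=(0.2,0.64,1)$ the two windows are $(0.2,0.36)$ and $(0.12,0.36)$. If $c_2<5c_1/2$, we leave the Gaussian range $c_2/5\le\gamma\le c_1/2$ undecided.

**Remark 2.** Here is an informal account of the seventh root. Put $L=\lambda/\sigma^2$ and measure coefficients in units of $\sigma/\sqrt n$.

A permanent false positive needs noise correlation of order $L^{1/2}$. Under Gaussian errors the Lasso gives such a variable a coefficient of about $L^{-1/2}$, so it faces a second-step penalty of $L^{3/2}$.

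An irrelevant variable with Lasso coefficient $L$ faces a penalty of order one. That penalty depends on the variable's own noise, which biases its residual by about $1/L$. The Lasso error bound allows $m=q\log p/L^2$ such variables, and together they shift the residual by $\sqrt m/L$. This shift overcomes $L^{3/2}$ when $L^7<q\log p$.

The tuning of YZG corresponds to $\gamma=1/2$, which always exceeds $\max\{c_1/2,\gamma_-\}$. The two theorems therefore give the following.

**Corollary 1.** *Let $\lambda=4\sigma(n\log n)^{1/2}$, $K_2\le K_*$ and*
$$c^*=\max\Big\{\frac{1+c_2}{2},\ \min\Big(\frac12+c_2,\ c_1+2c_2\Big)\Big\}.$$
*For Gaussian errors, $R_n\to0$ if $c_3>c^*$ and $R_n\to1$ if $c_3<c^*$. For Rademacher errors the same holds if $c_1<1/2$, whereas $R_n\to1$ for every $c_3$ if $c_1>1/2$.*

**Remark 3.** Besides $c_1+c_2<c_3$, Theorem 1 of YZG assumes $c_2<1/3$ and $c_3>(1+3c_2)/2$. For asymptotic sign consistency, Corollary 1 replaces these by the weaker and sharp condition $c_3>c^*$.

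The sub-Gaussian extension in their Remark 5 is false, for instance at $(c_1,c_2,c_3)=(0.6,0.1,0.9)$. Their Corollary 1, as printed, fails for $c_2>1/2$. Its assumption $c_1<1/3$ may be a misprint for $c_2<1/3$.

**Remark 4.** The interval in Theorem 1(b) always contains exponents $\gamma<c_3/2$. For these, $\|\hat\beta-\beta^o\|=o_P((|S|/n)^{1/2})$. Thus a smaller penalty gives MSP the oracle rate under Gaussian errors whenever $c_1+c_2<c_3$.

## SUPPLEMENTARY MATERIAL

## A Preliminaries

Divide $y$, $X$ and $\epsilon$ by $\sqrt n$, so that the columns are unit vectors. Put
$$s=|S|,\qquad \nu=\sigma/\sqrt n,\qquad \tau=\nu\sqrt{\log p},\qquad \mu=\lambda/n,\qquad L=\mu/\nu^2 .$$
Each step minimizes $\frac12\|y-Xb\|^2+\sum_jw_j|b_j|$. The weights are $w_j=4\tau$ in the first step and $w_j=\mu/|\hat\beta_j^{[k-1]}|$ afterwards.

The constants $C,c$ depend at most on $K_2$, and $n$ is large. We write $u\ll v$ if $u/v$ is bounded by a fixed negative power of $n$. In particular $\sqrt q\,\tau\ll a$. A superscript $+$ denotes the pseudoinverse. Define
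$$e=(I-P_S)\epsilon,\qquad Z=(I-P_S)X_{S^c},\qquad M=X_S^+X_{S^c},\qquad \|h\|_*=\|h\|+\|Mh\|.$$
By (C.2), $\|X_S^+\|\le C$, so the columns $M_j$ have norm at most $C$.

Let $\mathcal E$ be the event that all $|\langle X_j,\epsilon\rangle|$ and all $|\langle Z_j,\epsilon\rangle|$ are at most $2\tau$. Then $P(\mathcal E)\ge1-4/p$. On $\mathcal E$, the error $v$ of any Lasso solution satisfies the basic inequality $\frac12\|Xv\|^2\le6\tau\|v_S\|_1-2\tau\|v_{S^c}\|_1$. As in Bickel, Ritov and Tsybakov (2009), (C.2) then gives
$$\|\hat\beta^{[1]}-\beta\|+\|\beta^o-\beta\|\le C\sqrt s\,\tau. \tag{1}$$

**The reduced problem.** Consider a step on the variables $S\cup A$, where $A\subseteq S^c$. Put $\varrho=(w_j\operatorname{sign}\beta_j)_{j\in S}$ and replace the penalty on $S$ by its linear lower bound $\langle\varrho,b_S\rangle$. Minimizing over $b_S$ leaves, for $h=b_{S^c}$, the problem
$$\min_{\operatorname{supp}h\subseteq A}\ \tfrac12\|e-Zh\|^2-\langle\varrho,Mh\rangle+\sum_{j\in A}w_j|h_j|, \tag{2}$$
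with
$$b_S=\beta^o_S-Mh-(X_S^TX_S)^{-1}\varrho. \tag{3}$$
Call $b$ *admissible* if $\|b_S-\beta_S\|\le a/2$. If the solution of (2) and (3) is admissible, the lower bound is tight there, so it solves the actual step.

After an admissible iterate, $\|\varrho\|\le2\sqrt s\,\mu/a$. Hence (1) and (3) give the following fact on $\mathcal E$, provided $\sqrt q\,\mu\ll a^2$.

**(F)** If an iterate is admissible and the next reduced solution has $\|h\|_*\ll a$, then the next iterate is admissible and its irrelevant part is $h$.

**Lemma 1.** *There is $c_0>0$ such that, for all $h$ and all $B\subseteq S^c$ with $|B|\le c_0s$,*
$$\|h\|_*\le C\big(\|Zh\|+\|h_{B^c}\|_1/\sqrt s\big).$$

*Proof.* Let $v$ have $v_S=-Mh$ and $v_{S^c}=h$, so that $Xv=Zh$. Averaging over signs gives $\eta\in\{\pm1\}^S$ with $\|X_S\eta\|^2\le s$. Let $u=\|h\|_1\eta/s$, supported on $S$. Both $\|u\|$ and $\|Xu\|$ are at most $\|h\|_1/\sqrt s$.

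One of the vectors $v\pm u$ has $\ell_1$ norm at least $\|h\|_1$ on $S$, so (C.2) applies to it. Thus $\|h\|_*\le C(\|Zh\|+\|h\|_1/\sqrt s)$. Finally $\|h_B\|_1/\sqrt s\le\sqrt{c_0}\|h\|$, which can be absorbed when $c_0$ is small. ∎

**Lemma 2.** *Let $h^*$ be supported on $B\subseteq A$, with $|B|\le c_0s$, and put $G_j=\langle Z_j,e-Zh^*\rangle$. Suppose*
$$\sum_{j\in B}\operatorname{dist}(G_j,w_j\partial|h_j^*|)^2\le\Delta^2,\qquad |G_j|\le w_j-W/2\quad(j\in A\setminus B),$$
*and $D:=\Delta+\|\varrho\|\ll W\sqrt s$. Then the solution $h$ of (2) satisfies $\|Z(h-h^*)\|+\|h-h^*\|_*\le CD$.*

*Proof.* Put $v=h-h^*$. Comparing the objective at $h$ and $h^*$ and using Lemma 1,
$$\tfrac12\|Zv\|^2+\tfrac W2\|v_{B^c}\|_1\le D\|v\|_*\le CD\|Zv\|+\tfrac W4\|v_{B^c}\|_1 .$$
So $\|Zv\|\le CD$ and $\|v_{B^c}\|_1\le CD^2/W\le D\sqrt s$. Apply Lemma 1 again. ∎

We use three standard facts. Let $g\sim N(0,\nu^2I)$ on a Euclidean space, and let $\rho$ be a probability density relative to the law of $g$.

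- If $\rho$ is log-concave, then under $\rho$ every 1-Lipschitz $F$ satisfies $P(|F-EF|>t)\le2e^{-t^2/(2\nu^2)}$. This follows from Gaussian concentration and the contraction theorem of Caffarelli (2000).
- If $F$ and $\rho$ are Lipschitz, then $\operatorname{Cov}(F(g),\rho(g))=\nu^2\int_0^1E\langle\nabla F(g_t),\nabla\rho(g)\rangle\,dt$. Here $g_t=tg+\sqrt{1-t^2}\,g'$ with $g'$ an independent copy of $g$ (Houdré, Pérez-Abreu and Surgailis, 1998).
- For any norm, the least expected distance over couplings of two integrable laws equals the largest difference of expectations over 1-Lipschitz functions. Optimal couplings can be chosen measurably (Villani, 2009, Chapter 5).

The last two facts have the following consequence. If $\rho$ is Lipschitz and $\mathcal N$ is any norm, then a vector $\tilde g$ with density $\rho$ can be coupled with $g$ so that
$$E\,\mathcal N(\tilde g-g)\le\nu^2E\,\mathcal N(\nabla\log\rho(\tilde g)). \tag{4}$$

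## B Proof of Proposition 1

The assumptions give
$$\log p\ll L^2,\qquad q\log p\ll L^7,\qquad q\mu\ll a^2. \tag{5}$$
We will compare the second step with a reference problem that is exactly symmetric in the noise.

**Step 1: a translation property.** Consider (2) for the first step, with all irrelevant variables allowed and all weights $4\tau$. Here $\varrho$ is deterministic. Let $b=b(e)$ be the minimizer if there is exactly one, and let $b=0$ otherwise. From now on $A=\operatorname{supp}b$.

On $\mathcal E$, the Lasso objective and its linearization agree near every Lasso solution. By convexity, $\|b\|\le C\sqrt s\,\tau$ on $\mathcal E$, and $b=\hat\beta^{[1]}_{S^c}$ if in addition the Lasso solution is unique.

The columns of $Z_A$ are linearly independent, since a small move along a null vector would preserve the optimality conditions. So $|A|\le n$. Moreover,
$$\operatorname{sign}(b(e)+v)=\operatorname{sign}b(e)\quad\Longrightarrow\quad b(e+Zv)=b(e)+v. \tag{6}$$
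This is trivial if $b(e)=0$. Otherwise the residual and signs are unchanged, so $b(e)+v$ is a minimizer. Any other minimizer $b(e)+v+u$ has $Zu=0$. Then $b(e)+tu$ would satisfy the optimality conditions at $e$ for small $t>0$, which forces $u=0$.

**Step 2: large noise correlations come with small coefficients.** With probability at least $1-2/n$,
$$|\langle Z_j,e\rangle|\le\max\big\{2\nu\sqrt{\log n},\ 4\nu^2\log n/|b_j|\big\}\qquad(j\in A). \tag{7}$$
To see this, fix $j$ with $Z_j\neq0$ and condition on the part of $e$ orthogonal to $Z_j$. Let $x=\langle Z_j,e\rangle/(\nu\|Z_j\|)$, a standard normal variable. By (6), the event $\{b_j>0\}$ is empty or a half-line $\{x>u\}$, on which $b_j=\nu(x-u)/\|Z_j\|$.

Let $\bar\Phi$ be the normal tail. Since $\bar\Phi(z)e^{z^2/2}$ decreases on $[0,\infty)$,
$$P(x^2>u_+^2+4\log n\mid x>u)\le2n^{-2}.$$
Outside this exception, $u<0$ gives $|x|\le2\sqrt{\log n}$, and $u\ge0$ gives
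$$b_j\langle Z_j,e\rangle=\nu^2x(x-u)\le\nu^2(x^2-u^2)\le4\nu^2\log n .$$
Negative coefficients are treated in the same way. Summing over $j$, the failure probability is at most $2n^{-2}E|A|\le2/n$.

**Step 3: a smooth choice of the large coefficients.** For a small fixed $\delta>0$, put
$$W=n^\delta\max(\nu,\mu/a),\qquad T=\mu/W,\qquad m=s\tau^2/T^2 .$$
By (5), $\delta$ can be chosen so that $W\ll\sqrt\mu\ll T$ and $n^\delta m\ll s$.

Let $\pi(x)=\min\{1,(x_+/T)^4\}$. For the analysis only, put each $j\in A$ into a random set $B$ independently with probability $\pi(|b_j|)$. We have
$$E\sum_j\min(b_j^2,T^2)\le Cs\tau^2+4nT^2/p\le CT^2m .$$
Since $\pi'^2/\pi=16x^2/T^4$ on $(0,T)$, it follows that
$$E|B|\le Cm,\qquad E\sum_{j\in B}\big((\pi'/\pi)(|b_j|)\big)^2\le Cm/T^2. \tag{8}$$

Let $Q_B$ project onto the span of $Z_B$. Let $\mathcal F$ be generated by $B$, the signs $\varsigma=\operatorname{sign}b_B$, and $(I-Q_B)e$.

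Fix these three objects. By (6), each compatible $e$ lies in a translate of the open cone $\{Z_Bv:\varsigma_jv_j>0\}$ on which $b_B$ ranges over the whole orthant, while $b_{B^c}$ and $b_B-Z_B^+e$ stay constant. Any two such translates intersect, so they have the same constants and coincide.

Consequently $A$ is $\mathcal F$-measurable. Given $\mathcal F$, the vector $Q_Be$ has density
$$\rho\ \propto\ \prod_{j\in B}\pi(\varsigma_jb_j)$$
relative to $N(0,\nu^2Q_B)$, where $b_B$ is the affine function just described. This density is Lipschitz and log-concave, and $Z_B^T\nabla\log\rho=(\varsigma_j(\pi'/\pi)(|b_j|))_{j\in B}$.

Apply (4) conditionally, with $\mathcal N(x)=\|Z_B^Tx\|$. We obtain a vector $g$ with conditional law $N(0,\nu^2Q_B)$. By (8), it satisfies $E\|Z_B^T(e-g)\|\le C\nu^2\sqrt m/T$. Markov's inequality gives, with probability tending to one,
$$|B|\le n^\delta m\le c_0s,\qquad \|g\|\le\nu\sqrt s,\qquad \|Z_B^T(e-g)\|\le n^\delta\nu^2\sqrt m/T. \tag{9}$$
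When $|B|\le c_0s$, Lemma 1 gives $\|Z_B^+\|\le C$. Let $\bar b_B$ be the conditional mean of $b_B$. By concentration, with probability tending to one,
$$\max_{j\in B}|b_j-\bar b_j|\le C\nu\sqrt{\log n}. \tag{10}$$

**Step 4: the symmetric reference problem.** Put $\bar w_j=\mu/\max(|\bar b_j|,T)$ and let
$$h^*=\mathop{\arg\min}_{\operatorname{supp}h\subseteq B}\ \tfrac12\|g-Zh\|^2+\sum_{j\in B}\bar w_j|h_j| .$$
Given $\mathcal F$, the residual $g-Zh^*$ is the projection of $g$ onto a fixed symmetric convex set. So both $g-Zh^*$ and $Zh^*$ are odd, 1-Lipschitz functions of $g$, and in particular have mean zero. Since $A$ is $\mathcal F$-measurable and $|A|\le n$, with probability tending to one
$$|\langle Z_j,Zh^*\rangle|,\ \ |\langle Z_j,g-Zh^*\rangle|\ \le\ 2\nu\sqrt{\log n}\ \le\ W/4\qquad(j\in A). \tag{11}$$

We now check the hypotheses of Lemma 2 for the second step, whose weights are $w_j=\mu/|b_j|$.

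If $j\in A\setminus B$, then $|b_j|<T$ and so $w_j>W$. By (7) and (11), $|G_j|\le w_j/4+W/4\le w_j-W/2$.

If $j\in B$, put $u_j=\langle Z_j,g-Zh^*\rangle\in\bar w_j\partial|h_j^*|$ and $\tilde w_j=\mu/\max(|b_j|,T)\le w_j$. When $h_j^*\ne0$, (11) gives $\bar w_j\le W/4$. Then $|\bar b_j|\ge4T$, so (10) gives $w_j=\tilde w_j$. Whether or not $h_j^*$ vanishes, therefore,
$$\operatorname{dist}(u_j,w_j\partial|h_j^*|)\le|\bar w_j-\tilde w_j|\le(\mu/T^2)|b_j-\bar b_j| .$$
Also $G_j-u_j=\langle Z_j,e-g\rangle$. By (9) and (10), we may take
$$\Delta=2n^\delta\frac{W^2}{\mu}\nu\sqrt m\ \le\ 2n^{4\delta}\nu\max\Big\{\frac{\sqrt{q\log p}}{L^2},\ \frac{\sqrt q\,\tau\mu}{a^3}\Big\}.$$
The first expression shows that $\Delta\ll W\sqrt s$. The second, with (5) and $\delta$ small, shows that
$$\Delta\ll\nu L^{3/2}. \tag{12}$$
Since also $\|\varrho\|\le2\sqrt s\,\mu/a\ll W\sqrt s$, Lemma 2 applies.

**Step 5: conclusion.** Lemma 1 gives $\|h^*\|_*\le C\|g\|$. Hence the second reduced solution satisfies $\|h\|_*\le CW\sqrt s\ll\sqrt{s\mu}\ll a$. By (F), the two norm bounds in the proposition follow.

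Suppose $h_j\ne0$. Its optimality condition, (11) and Lemma 2 give
$$w_j=|\langle Z_j,e-Zh\rangle+\langle\varrho,M_j\rangle|\le|\langle Z_j,e\rangle|+W/4+CD .$$
By (7), either $|\langle Z_j,e\rangle|\le2\nu\sqrt{\log n}\ll\sqrt\mu$, or $|\langle Z_j,e\rangle|\le4w_j\log n/L$. In the second case $w_j\le W+CD$, and so
$$|\langle Z_j,e\rangle|\le C(W+\|\varrho\|+\Delta)\log n/L\ll\sqrt\mu$$
by (5) and (12). ∎

## C Proof of Theorem 1

Work on $\mathcal E$, with a unique first solution. Since $\gamma<\gamma_+$, we have $\sqrt q\,\mu\ll a^2$, so (F) is available. We first show that the irrelevant variables disappear.

*Case $\gamma\ge c_3-c_2$.* Then $c_3>c_1+2c_2$, so $q\tau\ll a$ and $q\tau^2\ll\mu$. By (1), every irrelevant second-step weight is at least $\mu/(C\sqrt q\,\tau)\gg\tau+\sqrt q\,\mu/a$. It exceeds $|\langle Z_j,e\rangle+\langle\varrho,M_j\rangle|$, so $h=0$ solves (2).

*Case $\gamma<c_3-c_2$.* Then $q\mu\ll a^2$. With high probability there is an admissible iterate whose irrelevant part $h$ satisfies
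$$\|h\|\le\sqrt{s\mu},\qquad\max_{j\in\operatorname{supp}h}|\langle Z_j,e\rangle|\le\chi\ll\sqrt\mu .$$
If $\gamma>c_1$, take the first iterate, with $\chi=2\tau$. Otherwise take the second and use Proposition 1.

Choose $W$ with $\chi+\sqrt q\,\mu/a\ll W\ll\sqrt\mu$. The set $B=\{j:|h_j|>\mu/W\}$ has $|B|\le\|h\|^2W^2/\mu^2\ll s$. Lemma 2 applies to the next step with $h^*=0$ and $\Delta=\chi\sqrt{|B|}\le W^2\|h\|/\mu\ll W\sqrt s$. The next reduced solution $h'$ therefore satisfies
$$\|h'\|_*\le C\big(W^2\|h\|/\mu+W\big)\le\sqrt{s\mu}.$$
By (F) and the nesting of the active sets, the argument can be repeated. Since $W^2/\mu\ll1$, boundedly many steps give $\|h\|\le2CW$. All irrelevant weights are then at least $\mu/(2CW)\gg W$, and the next reduced solution is zero.

In both cases the iteration now becomes
$$b_S\mapsto\beta^o_S-\mu(X_S^TX_S)^{-1}(1/b_j)_{j\in S}.$$
This maps the admissible ball into itself and has Lipschitz constant at most $C\mu/a^2\ll1$ there. So the iterates converge to an admissible fixed point, which lies within $C\sqrt s\,\mu/a$ of $\beta^o$. ∎

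## D Proof of Theorem 2

All columns below are taken orthogonal to the constant vector. We use three devices.

*Random sign matrices.* For $2\le N\le p$ there is an $\lfloor n/4\rfloor\times N$ matrix $\Gamma$ with unit columns $g_i$ such that
$$\|u\|\le C(\|\Gamma u\|+\|u\|_1/\sqrt q)\ \text{ for all }u,\qquad \max_{i\ne k}|\langle g_i,g_k\rangle|\le C\sqrt{\log N/n}. \tag{13}$$
Indeed, $q\log p\ll n$, so a normalized random sign matrix preserves the norms of all $q$-sparse vectors up to a factor 2, with probability tending to one (Baraniuk et al., 2008). Splitting $u$ into blocks of size $q$ in decreasing order of magnitude gives the first bound. Hoeffding's inequality gives the second.

*Padding.* Each example lies in a subspace of dimension at most $n/2$ and satisfies (C.2) with an absolute constant. We complete it to $p$ columns with a matrix $\Gamma$ placed in an orthogonal subspace. By (13), (C.2) is preserved with another absolute constant. On $\mathcal E$ the added columns have residual correlation at most $2\tau$ and are never selected, so we ignore them.

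*A scalar equation.* Let $\Psi$ be continuous and piecewise linear, with slopes in $[-1,-1/3]$. If $\Psi(0)>w>0$, the solution of $\Psi(b)\in w\,\partial|b|$ satisfies
$$\Psi(0)-w\le b\le3\Psi(0). \tag{14}$$

### D.1 Gaussian errors

Put $m=\lceil L^5\log n\rceil$. The assumption in (a) gives
$$L\ll\log p,\qquad m\ll q,\qquad mL^2\ll q\log p,\qquad q\mu\ll a^2 .$$

**The design.** Let $J=J_1\cup J_2$ consist of two disjoint integer intervals with $|J_1|=m$ and $|J_2|=q$. Take orthonormal vectors $u_1,\dots,u_q$ and $f_j$, $j\in J$. The true columns are the $u_k$, each with coefficient $a$. Put $\bar u=q^{-1}\sum_ku_k$. For $j\in J$, include the irrelevant column
$$X_j=\kappa_jf_j+t_j\bar u,\qquad \kappa_j=\sqrt{1-t_j^2/q},\qquad
t_j=\begin{cases}1+\nu L/(4\tau),&j\in J_1,\\ 1+\nu\sqrt L/(4\tau),&j\in J_2.\end{cases}$$
We have $\sum_{J_1}t_j^2\ll q$, and $t_j\to1$ on $J_2$. So $\kappa_j\to1$, and the block triangular matrix $(X_S,X_J)$ has singular values between positive absolute constants.

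Set $\theta_j=-1/(2\sqrt m)$ on $J_1$ and $\theta_j=(-1)^j/(2\sqrt q)+\theta_0$ on $J_2$. Choose $\theta_0=O(\sqrt m/q)$ so that
$$\sum_{j\in J}\theta_j=1-3\nu\sqrt L/(4\tau).$$
Let $V=\sum_J\theta_jX_j$ and $\alpha_j=\kappa_j\theta_j$. Since $\sum_J\theta_jt_j=o(\sqrt q)$, we have $\|V\|^2\to1/2$. Put $\omega=(1-\|V\|^2)^{1/2}$ and $x=3\sqrt L/\omega$.

The remaining irrelevant columns are
$$Y_i=V+\omega g_i,\qquad i\le N=\lfloor c/\bar\Phi(x)\rfloor .$$
Here $c$ is a small absolute constant, and the $g_i$ satisfy (13) in a subspace orthogonal to all $u_k$ and $f_j$. We have $\log N\asymp L\ll\log p$. Since $L^3\ll n$, also $|\langle g_i,g_k\rangle|\le x^{-2}$ for $i\ne k$.

**Condition (C.2).** Let $v$ lie in the cone, and let $\Sigma$ be the sum of its $Y$-coordinates. Then
$$Xv=X_Sv_S+X_J(v_J+\Sigma\theta)+\omega\Gamma v_Y,$$
and the last term is orthogonal to the others. Hence $\|v_S\|+\|v_J+\Sigma\theta\|+\|\Gamma v_Y\|\le C\|Xv\|$. The cone condition now gives $\|v_{S^c}\|_1\le C\sqrt q\|Xv\|$. On $J_2$,
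$$|\Sigma|\sqrt q/3\le\|\Sigma\theta_{J_2}\|_1\le\|v_{J_2}\|_1+\sqrt q\,\|v_J+\Sigma\theta\|\le C\sqrt q\|Xv\| .$$
So $\|v_J\|\le C\|Xv\|$, and (13) gives the same bound for $v_Y$.

**The first step.** Put $\zeta_i=\langle g_i,\epsilon\rangle/\nu$ and $\xi_j=\langle f_j,\epsilon\rangle$. Let $\mathcal G$ be the event that one $\zeta_i$ lies in $[x+1/x,x+2/x]$ and all the others satisfy $|\zeta_k|\le x-1/x$.

A given $\zeta_i$ lies in this interval with probability at least an absolute multiple of $\bar\Phi(x)$. Given such a value, each other variable violates its bound with probability at most $2\bar\Phi(x-3/x)\le C\bar\Phi(x)$. For small $c$, a union bound and summation over $i$ show that $\liminf P(\mathcal G)>0$.

Work on $\mathcal G\cap\mathcal E$, and write $Y,\zeta$ for the distinguished column and its score. Discarding an event of vanishing probability, assume
$$\max_J|\xi_j|\le2\nu\sqrt{\log n},\qquad\Big|\sum_{J_i}\alpha_j\xi_j\Big|\le\nu\log n\quad(i=1,2).$$
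Put $\eta_j=4\tau(t_j-1)/\kappa_j$. This is $(1+o(1))\nu L$ on $J_1$ and $(1+o(1))\nu\sqrt L$ on $J_2$. We claim that the nonzero irrelevant Lasso coefficients are
$$b_Y^{[1]}=\nu(\zeta-x)/\omega\in[\nu/x,3\nu/x],\qquad \kappa_jb_j^{[1]}=\eta_j+\xi_j-\alpha_jb_Y^{[1]}>0. \tag{15}$$
These coefficients have norm $O(\sqrt q\,\tau)$, and $(X_J,Y)$ has bounded operator norm. So the true coefficients given by (3) are positive.

The residual $r$ has $\langle u_k,r\rangle=4\tau$ and $\langle f_j,r\rangle=-\eta_j$. Therefore
$$\langle X_j,r\rangle=4\tau,\qquad \langle Y_i,r\rangle=4\tau+\omega(\langle g_i,r\rangle-\nu x).$$
The distinguished column has $\langle g_i,r\rangle=\nu x$. The others have $|\langle g_i,r\rangle|\le\nu(x-1/x+2/x^3)<\nu x$, so their correlations lie in $(0,4\tau)$. The active columns are independent, so (15) is the unique solution.

**The later steps.** In (2) we have $Z_j=\kappa_jf_j$. Put $\ell_j=\langle\varrho,M_j\rangle$, and define $\ell_Y$ likewise. After an admissible iterate,
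$$\|\ell_J\|+|\ell_Y|\le C\|\varrho\|\ll\sqrt\mu,\qquad |\ell_j|\le t_j\|\varrho\|/\sqrt q\ll\nu .$$
Let $\Pi_j$ be the projection onto the interval $[(-w_j-\ell_j)/\kappa_j,(w_j-\ell_j)/\kappa_j]$, with $w_j=\infty$ for a deleted variable. Minimizing over $h_J$ shows that the coefficient $b$ of $Y$ solves $\Psi(b)\in w_Y\partial|b|$, where
$$\Psi(b)=\omega(\nu\zeta-\omega b)+\sum_{j\in J}\alpha_j\Pi_j(\xi_j-\alpha_jb)+\ell_Y .$$
The slopes of $\Psi$ lie in $[-1,-\omega^2]$.

Suppose that every interval contains zero, that $\Pi_j(\xi_j)=\xi_j$ on $J_2$, and that $\Psi(0)>w_Y$. Then $\Psi(0)\le2\nu\sqrt{m\log n}$. By (14),
$$b\le6\nu\sqrt{m\log n},\qquad|\kappa_jh_j|\le|\xi_j-\alpha_jb|\le5\nu\sqrt{\log n}. \tag{16}$$
In that case $\|h\|_*\le C\nu\sqrt{q\log n}\ll a$, and (F) applies.

*The second step.* By (15), $w_j\sim\nu$ on $J_1$ and $w_j\sim\nu\sqrt L$ on $J_2$, so the first two suppositions hold. More precisely, on $J_1$,
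$$w_j/\kappa_j=\mu/(L'\nu+\xi_j),$$
where $L'=(1+o(1))L$ depends on the noise only through $\zeta$.

Setting the $\ell_j$ to zero changes $\Psi(0)$ by $o(\sqrt\mu)$, so we do this to estimate it. Condition on all the $\zeta_i$ and on the bound for $\max|\xi_j|$. The $\xi_j$ remain independent and symmetric. For $j\in J_1$, the values of $\Pi_j(\xi_j)$ at $\xi_j=t\nu$ and $\xi_j=-t\nu$ add up to
$$\nu\min\Big(t,\frac{L}{L'+t}\Big)-\nu\min\Big(t,\frac{L}{L'-t}\Big).$$
This is nonpositive for $0\le t\le2\sqrt{\log n}$, and at most $-3\nu/L$ for $2\le t\le3$. So $\Pi_j(\xi_j)$ has mean at most $-c\nu/L$ and variance at most $\nu^2$.

Since $\alpha_j\sim-1/(2\sqrt m)$ on $J_1$, Chebyshev's inequality gives, outside an event of vanishing probability,
$$\Psi(0)\ge c\nu\sqrt m/L\ge c\nu L^{3/2}\sqrt{\log n}.$$
On the other hand $w_Y\le\mu x/\nu\le5\nu L^{3/2}$. Hence $b\ge\sqrt\mu$ by (14), and (16) holds.

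*All further steps.* Suppose the preceding iterate is admissible, has $b\ge\sqrt\mu$, and satisfies (16). Then $w_Y\le\sqrt\mu$ and $w_j/\kappa_j\ge\nu L/(5\sqrt{\log n})$. So $\Pi_j(\xi_j)=\xi_j$ for every $j\in J$, and
$$\Psi(0)\ge\omega\nu x-2\nu\log n-|\ell_Y|\ge2\sqrt\mu ,$$
because $\omega\nu x=3\sqrt\mu$. By (14), (16) and (F), the same three properties hold at the next iterate. The irrelevant variable $Y$ thus keeps a coefficient of at least $\sqrt\mu$ forever. This proves (a).

### D.2 Rademacher errors

A single linear functional can identify a vector of signs. We use this to make the Lasso give large coefficients to two columns that match the noise.

**The design.** Let $d=\lfloor\log p\rfloor$. Let $\mathcal V$ be the space of zero-sum vectors supported on the first $d$ coordinates. Choose a unit vector $\phi\in\mathcal V$ such that the numbers $x_\eta=\langle\phi,\eta\rangle$ are distinct over the nonconstant $\eta\in\{\pm\nu\}^d$. This excludes only finitely many hyperplanes.

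Extend $\phi$ to an orthonormal set $\phi,f,u_1,\dots,u_{16}$ in $\mathcal V$, and let $Q$ project onto its orthogonal complement in $\mathcal V$. Put
$$\mathcal H=\{\eta\in\{\pm\nu\}^d:\|\eta-Q\eta\|\le\nu d^{1/4}\}.$$
For $\eta\in\mathcal H$ we have $\|Q\eta\|=(1+o(1))\tau$. Let $\eta_0$ consist of the first $d$ coordinates of $\epsilon$. Since $E\|\eta_0-Q\eta_0\|^2=19\nu^2$, we have $P(\eta_0\in\mathcal H)\to1$.

The true columns are $u_1,\dots,u_{16}$, each with coefficient $a$. Put $\bar u=\frac1{16}\sum_ku_k$. For each $\eta\in\mathcal H$, include the two columns
$$X_\eta^\pm=\Big(2-\frac{\delta x_\eta^2}{8\tau}\Big)\bar u+\frac f2+\delta x_\eta\phi\pm\omega_\eta\frac{Q\eta}{\|Q\eta\|}.$$
Here $\delta=\delta_n>0$ is as small as needed below, and $\omega_\eta=2^{-1/2}+o(1)$ makes the norm one. There are at most $2^{d+1}=o(p)$ such columns.

**Condition (C.2).** In the cone, $\|v\|\le\|v\|_1\le16\|v_S\|$. The sum $\Sigma$ of the irrelevant coordinates equals $2\langle f,Xv\rangle$. Also $P_SXv=X_Sv_S+(2\Sigma+o(\|v\|_1))\bar u$. Together these give $\|v_S\|\le3\|Xv\|$.

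**The first step.** Suppose $\eta_0\in\mathcal H$. Give $X_{\eta_0}^\pm$ coefficients $b^\pm$ with
$$b^+-b^-=\|Q\eta_0\|/\omega_{\eta_0},\qquad b^++b^-=\Lambda .$$
Choose the true coefficients so that the residual $r$ has $\langle u_k,r\rangle=4\tau$. Then $Qr=0$ and $r_\phi:=\langle\phi,r\rangle=x_{\eta_0}(1-\delta\Lambda)$. For every $\eta\in\mathcal H$,
$$\langle X_\eta^\pm,r\rangle=8\tau+\tfrac12\langle f,\epsilon\rangle-\tfrac14\Lambda+\tfrac\delta2\{r_\phi^2-(x_\eta-r_\phi)^2\}.$$
At $\eta=\eta_0$ this is linear in $\Lambda$, and it equals $4\tau$ for some $\Lambda=(16+o(1))\tau$. With this choice $b^\pm=(8\pm2^{-1/2}+o(1))\tau>0$, and the true coefficients are $a-O(\tau)>0$.

Since $\mathcal H$ is finite, $\delta$ can be chosen so small that, for every $\eta_0\in\mathcal H$, the number $x_{\eta_0}$ is the unique $x_\eta$ nearest to $r_\phi$, and the last term is always below $\tau$ in magnitude. All the other columns $X_\eta^\pm$ then have correlation in $(0,4\tau)$. We have found the unique Lasso solution.

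**The later steps.** The Gram matrix of the 18 selected columns has smallest eigenvalue bounded below by an absolute constant. Moreover
$$Q\eta_0=\frac{\|Q\eta_0\|}{2\omega_{\eta_0}}(X_{\eta_0}^+-X_{\eta_0}^-),\qquad\|\eta_0-Q\eta_0\|=o(\tau).$$
So least squares on these columns gives $a+o(\tau)$ on $S$ and $\pm(2^{-1/2}+o(1))\tau$ on the pair.

Suppose all 18 coefficients of an iterate have magnitude at least $\tau/2$. The next weights are at most $2\mu/\tau$, which is $o(\tau)$ because $\gamma<c_1$. By the optimality conditions, the next iterate is within $o(\tau)$ of least squares, so it has the same property. Induction proves (b).

### D.3 Large penalties

**A true variable is deleted when $\gamma>c_3-c_2/2$.** Increasing $a$ only shrinks the class. So we may assume $\mu\ll a^2\ll\sqrt q\,\mu$, and then $\mu/a\gg a/\sqrt q\gg\tau$.

Take orthonormal $f,u_1,\dots,u_{q-1}$, and let $\bar u$ be the average of the $u_k$. The true columns are the $u_k$ and
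$$X_0=\kappa f-t\bar u,\qquad \kappa^2=1-t^2/(q-1).$$
By the intermediate value theorem, choose $t\in(0,8a^2/\mu)$ with
$$2a\kappa^2+4\tau(1+t)=t\mu/(2a).$$
Since $t\ll\sqrt q$, these columns are nearly orthonormal. Set $\beta_S=2a\mathbf 1+4\tau(X_S^TX_S)^{-1}\mathbf 1$, whose entries are $(2+o(1))a$.

With probability tending to one, the Lasso solution is $b=2a\mathbf 1+X_S^+\epsilon$ and has entries $2a+O(\tau)$. Its optimality conditions give
$$\kappa\langle f,y\rangle=\kappa^2b_0+4\tau(1+t)=t\mu/(2a)+O(\tau).$$
All second-step weights equal $\mu/(2a)+O(\mu\tau/a^2)$.

Give $X_0$ coefficient zero and soft-threshold the other coefficients. Since $\langle u_k,y\rangle=(2+o(1))a>w_k$, the residual has $\langle u_k,r\rangle=w_k$. Hence
$$|\langle X_0,r\rangle|=\Big|\kappa\langle f,y\rangle-\frac t{q-1}\sum_kw_k\Big|=O(\tau)\ll w_0 .$$
This vector is therefore the second iterate, and the true variable $X_0$ is lost.

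**An irrelevant variable persists when $c_3-c_2<\gamma\le c_3-c_2/2$ and $c_3<c_1+2c_2$.** Now $\mu\ll a^2\ll q\mu$ and $a\ll q\tau$.

Take orthonormal $f,u_1,\dots,u_q$. The true columns are the $u_k$, each with coefficient $a$. The irrelevant column is $X_0=(f+q^{-1/2}\sum_ku_k)/\sqrt2$. The Gram matrix has smallest eigenvalue $1-2^{-1/2}$. With probability tending to one, the noise along $f$ and along each $u_k$ is at most $2\tau$ in magnitude.

Let $\Pi_k$ project onto $[-w_k,w_k]$. In each step, the coefficient $b$ of $X_0$ solves $\Psi(b)\in w_0\partial|b|$, where
$$\Psi(b)=\frac1{\sqrt{2q}}\sum_k\Pi_k\Big(\langle u_k,y\rangle-\frac b{\sqrt{2q}}\Big)+\frac{\langle f,\epsilon\rangle}{\sqrt2}-\frac b2 .$$
In the first step, (14) gives $b\ge\sqrt q\,\tau\ge16a/\sqrt q$.

Every fitted vector has norm at most that of the projection of $y$ onto these columns, which is at most $2a\sqrt q$. Hence $|b|/\sqrt{2q}\le2a$, and every true coefficient has magnitude at most $4a$. In later steps, therefore, $w_k\ge\mu/(4a)$. Since $\sqrt q\,\mu/a\gg\tau$, this gives $\Psi(0)\ge\sqrt q\,\mu/(8a)$.

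If the preceding value of $b$ is at least $16a/\sqrt q$, then $w_0\le\sqrt q\,\mu/(16a)$. By (14), the new value is at least $\sqrt q\,\mu/(16a)\ge16a/\sqrt q$. So this bound holds at every step, which completes the proof of (c). ∎
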